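# The Sampling Density Needed for Manifold Reconstruction by Weighted Delaunay Complexes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cheng, Dey and Ramos reconstruct a smooth $k$-manifold from an $(\varepsilon,\delta)$-sample by weighting the points, with radii at most half the nearest-neighbor distance, and taking the restricted Delaunay complex. We show that this method needs $\varepsilon$ to be superexponentially small in $k$, however such weights are chosen. For every small $\gamma>0$ there is a constant $\rho$ such that, for all large $k$, some smoothly embedded $k$-sphere has an $(\varepsilon,\varepsilon/\rho)$-sample with $\varepsilon=k^{-(1/4-\gamma)k}$ for which no such weights make the complex a $k$-manifold. At $\varepsilon=k^{-(1/2-\gamma)k}$, a similar example forces a simplex almost perpendicular to the sphere. We also show that the exponents $1/4$ and $1/2$ are attained for every constant $\rho$.

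## 1 Introduction

For a surface in $\mathbb R^3$, the Delaunay complex of a dense sample, restricted to the surface, is a triangulation of it [1]. A constant sampling parameter $\varepsilon$ suffices, and the constant has recently been improved [20, 15]. In higher dimensions, flat simplices called slivers get in the way. Cheng, Dey and Ramos [9] removed them by weighting the sample points, following [8], and obtained the first algorithm that reconstructs manifolds of any dimension. Weighting was later used for witness complexes [7] and tangential complexes [6].

These methods ask for an extremely dense sample. Their analyses run over all candidate simplices at a vertex, of which there can be $2^{\Omega(k^2)}$, and they need $\varepsilon\le 2^{-\Omega(k^2)}$. The perturbation method of [3] has a similar dependence on the dimension. In contrast, a constant $\varepsilon$ determines the homotopy type [17]. So one may suspect that the loss lies in the analysis, and that better weights would work at moderate densities.

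The known counterexamples do not settle this. A remark in [9] gives a sliver with a wrong normal. It was developed in [7, 18, 5] into arbitrarily dense samples whose *unweighted* complex is not a manifold. Each example rests on one nearly degenerate configuration, which weights can destroy. We know of no published example that makes the reconstruction fail for all weights.

In this paper we construct such examples and determine how dense they can be. The terms are defined in Section 2.

**THEOREM 1.1.** *For every $\gamma\in(0,1/4)$ there are $\rho=2^{O(1/\gamma)}$ and $k_0$ such that the following hold for all $k\ge k_0$.*

(i) *If $k^{-(1/4-\gamma)k}\le\varepsilon\le1$, there are a smoothly embedded $k$-sphere $\mathcal M\subset\mathbb R^{k+1}$ and an $(\varepsilon,\varepsilon/\rho)$-sample $S$ of it such that, for every assignment with weight property $[1/2]$, some $(k-1)$-simplex of $\operatorname{Del}_{\mathcal M}\widehat S$ lies in at least three $k$-simplices. In particular, $\operatorname{Del}_{\mathcal M}\widehat S$ is not homeomorphic to $\mathcal M$.*

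(ii) *If $k^{-(1/2-\gamma)k}\le\varepsilon\le1$, there are such a sphere and sample for which, for every assignment with weight property $[1/2]$, some nondegenerate $k$-simplex of $\operatorname{Del}_{\mathcal M}\widehat S$ makes an angle $\arctan k$ with the tangent space at each of its vertices.*

The example in (i) also leaves the tangential complex of [6] inconsistent for all such weights. Our second theorem shows that neither exponent can be increased.

**THEOREM 1.2.** *For every $\rho\ge1$ and $\omega\in(0,1/2]$ there is $c>0$ with the following property. Let $S$ be an $(\varepsilon,\varepsilon/\rho)$-sample of a $k$-manifold $\mathcal M\subset\mathbb R^d$, with $\varepsilon\le c^kk^{-k/4}$. Then there is an assignment with weight property $[\omega]$ for which the nearest-point map is a homeomorphism from $|\operatorname{Del}_{\mathcal M}\widehat S|$ to $\mathcal M$. The sine of the angle between any $k$-simplex and the tangent space at any of its vertices is at most $c^{-k}k^{k/2}\varepsilon$.*

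The main theorem of [9] treats $\varepsilon/\delta$ as an arbitrary constant. In that setting, the limit of the method is $k^{-k/4}$ for the topology and $k^{-k/2}$ for the normals, up to lower-order terms in the exponent. The lower bounds concern weights on the given sample. They do not apply to algorithms that move or discard points.

**Contents.** Section 2 gives definitions and the results that we quote. Section 3 outlines the construction. Sections 4–8 build a point set whose Delaunay triangulation is nearly degenerate for all weights, and Section 9 deduces Theorem 1.1. Sections 10 and 11 prove Theorem 1.2. Section 12 lists what remains open.

## 2 Definitions and Preliminaries

**Weighted points.** The weight $w_p$ of a point $p$ is its squared radius. The weighted distance is $\pi_p(x)=\|x-p\|^2-w_p$, and the *score* of $p$ is the affine function
$$\ell_p(x)=\|x\|^2-\pi_p(x)=2\langle p,x\rangle-\|p\|^2+w_p .$$
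A point is *$t$-active* at $x$ if its score there is within $t$ of the largest score. *Active* means $0$-active, and a set is active if all its points are. The weighted set $\widehat S$ has *weight property* $[\omega]$ if $0\le w_p\le\omega^2N(p)^2$ for all $p$, where $N(p)$ is the distance from $p$ to its nearest neighbor.

**Voronoi and Delaunay.** The Voronoi cell of $p$ is the set where $p$ is active. A *Voronoi vertex* is a point whose active set affinely spans the space. The convex hull of that set is its *Delaunay cell*. These cells subdivide the convex hull of the points, and two of them meet in the convex hull of their common active points.

The restricted complex $\operatorname{Del}_{\mathcal M}\widehat S$ consists of the subsets of $S$ that are active at some point of $\mathcal M$. We do not assume general position.

**Samples.** Manifolds are smooth, compact and without boundary. The tangent flat at $x$ is $\mathcal T_x$. The medial axis is the closure of the set of points with several nearest points on $\mathcal M$, and the local feature size $f(x)$ is the distance to it. A set $S\subset\mathcal M$ is an *$(\varepsilon,\delta)$-sample* if every $x\in\mathcal M$ is within $\varepsilon f(x)$ of $S$, and $\|p-q\|\ge\delta f(p)$ for distinct $p,q\in S$.

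**Notation.** $B(x,t)$ is a closed ball, and $B(t)=B(0,t)$. A superscript gives its dimension. A set is *$t$-separated* if its points are at least $t$ apart, and *$t$-dense* in $X$ if every point of $X$ is within $t$ of it. In Sections 4–9, $C$ denotes absolute constants that may change from line to line.

**Quoted results.** We use the following.

- (Maurey; see [19].) For every integer $j\ge1$, the convex hull of $m$ points of $B(t)$ is covered by $m^j$ balls of radius $t/\sqrt j$.
- (Federer [10, Theorem 4.18].) If $\operatorname{dist}(q,\mathcal T_p)\le\|q-p\|^2/(2t)$ for all $p,q\in\mathcal M$, then $f\ge t$.
- (Giesen and Wagner [11]; see [9, Lemma 1].) If $p,q\in\mathcal M$ and $\|q-p\|<f(p)$, then $\operatorname{dist}(q,\mathcal T_p)\le\|q-p\|^2/(2f(p))$. If $y\in\mathcal T_p$ and $\|y-p\|\le f(p)/4$, then $\operatorname{dist}(y,\mathcal M)\le2\|y-p\|^2/f(p)$.
- (Šidák [21].) The Gaussian measure of an intersection of slabs symmetric about the origin is at least the product of their measures.

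## 3 The Construction

The example is built in four steps.

1. Find point sets in $\mathbb R^l$, called blocks, that have $l^{l/2-o(l)}$ well-separated Voronoi vertices in the unit ball for all weights.
2. Take a product of nine blocks. Find a list of directions such that, for all weights, the Voronoi vertices project very densely onto one of them.
3. Add a pair of points for each direction. Whatever the weights, the bisector of some pair almost hits a Voronoi vertex. Raising the weights of a fixed subset by about $k^{-k/2}$ then forces a flip.
4. Place this configuration on a nearly flat part of a sphere, and let the shape of the sphere supply the increase.

Step 4 explains the two exponents. Take the sample spacing to be of order $1$. Lifting a sample point by $\varepsilon$ changes its score by about $\varepsilon^2$ on a bump of height $\varepsilon$. The resulting flip breaks the topology. Moving the point sideways as well changes its score by about $\varepsilon$, and the resulting flip creates a steep simplex.

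Several ingredients are borrowed. The bumps come from the examples in [9, 7, 18, 5]. Products are realized by the Cayley trick [12]. The first half of Lemma 5 is a second-moment estimate in the style of Kaufman [13].

## 4 Blocks

Fix $r=1/200$. Take a maximal $3r$-separated subset of $B^l(2)$, and move each point by at most $r$. We call the result $A$ a *block* of dimension $l$. It lies in $B(3)$, is $r$-separated, and is $4r$-dense in $B(2)$. By a volume comparison it has at most $\nu=\lfloor e^{6l}\rfloor$ points.

Weights on a block always lie in $[-r^2,r^2]$. We write $F=\max_a\ell_a$, and $V(A,w)$ for the set of Voronoi vertices in $B(1)$.

**LEMMA 1.** *Let $A$ be a block with any weights $w$.*

(i) *If $x\in B(2)$, then $|F(x)|\le\|x\|^2+1$, and every point active at $x$ is within $5r$ of $x$.*

(ii) *$V(A,w)$ is $\frac1{10}$-dense in $B(1)$, and has a $\frac1{10}$-separated subset of $5^l$ points.*

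(iii) *If $y\in B(1)$ lies in the Delaunay cell of a vertex $v$, then $\|y-v\|\le5r$.*

*Proof.* (i) The smallest weighted distance at $x$ lies in $[-r^2,17r^2]$.

(ii) Let $a$ be active at $x\in B(1-10r)$. By (i) and convexity, the Voronoi cell of $a$ lies in $B(a,5r)$. So it has a vertex within $10r$ of $x$, which gives the density. A maximal $\frac1{10}$-separated subset of $V(A,w)$ is $\frac15$-dense in $B(1)$, so it has at least $5^l$ points.

(iii) Let $D=\|y-v\|$. The point of the segment $yv$ at distance $\min(D,1)$ from $y$ lies in $B(2)$, so it is within $4r$ of $A$. Since $y$ is a convex combination of points active at $v$,
$$D^2\le(D-\min(D,1)+4r)^2+2r^2 .$$
This rules out $D>1$, and otherwise gives $D\le5r$. ∎

Weights can make many points cospherical around one center. The next lemma limits how such coincidences can overlap.

**LEMMA 2.** *Let $\zeta\le e^{-80l}$. Form a block by moving the points independently and uniformly within distance $r$. With probability $1-o(1)$ as $l\to\infty$, it has the following property $(G_\zeta)$.*

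*Whenever $2\le L\le\nu$, the points $x_1,\dots,x_L\in B(1)$ are $\sqrt\zeta$-separated, and $y_1,\dots,y_L\in[-2,2]$, fewer than $10lL$ points $a\in A$ satisfy*
$$|2\langle a,x_i-x_j\rangle-(y_i-y_j)|\le\zeta\quad\text{for some }i\ne j. \tag{1}$$

*Proof.* Round each $(x_i,y_i)$ to a $\zeta$-dense set with at most $(5/\zeta)^{l+1}$ elements. This weakens the bound in (1) to $15\zeta$ and the separation to $\sqrt\zeta/2$. For fixed rounded data, $a$ must then lie in one of $L^2$ slabs of width $30\sqrt\zeta$.

Every linear coordinate of $a$ has density at most $\sqrt l/r$. So the expected number of points in these slabs is at most $30\nu^3\sqrt{l\zeta}/r\le\zeta^{1/4}$. By independence, there are $10lL$ or more with probability at most $\zeta^{10lL/4}$. The union over the rounded data has probability at most $\zeta^{lL}$. Now sum over $L$. ∎

## 5 Counting Voronoi Vertices

**LEMMA 3.** *There is a constant $C_1$ such that, for all large $l$, some block $A$ of dimension $l$ has the following property. For all weights, $V(A,w)$ has an $e^{-201l}$-separated subset of size*
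$$m(l)=\big\lceil (l/(C_1\ln l))^{l/2}\big\rceil .$$

*Proof.* Take a block satisfying $(G_\zeta)$ for both $\zeta_1=e^{-200l}$ and $\zeta_2=e^{-80l}$, and fix the weights. We use two observations.

- A point that is $\zeta$-active at $x_i$ and at $x_j$ satisfies (1) with $y_i=F(x_i)$ and $y_j=F(x_j)$.
- Scores are $6$-Lipschitz, so a point active at $v$ is $12\|x-v\|$-active at $x$.

Call $x\in B(1)$ *heavy* if at least $l^3$ points are $\zeta_1$-active at $x$, and *light* otherwise.

*Step 1: there are no $\nu$ heavy points that are $\sqrt{\zeta_1}$-separated.* Suppose $x_1,\dots,x_\nu$ are such points. Let $d(a)$ be the number of them at which $a$ is $\zeta_1$-active. Then $\sum_a d(a)\ge l^3\nu$, and the terms with $d(a)\le1$ contribute at most $\nu$. Also $d(a)\le2^{9l}$. So for some $j\ge1$, at least $l^2\nu/(10\cdot2^{j+1})$ points satisfy $2^j\le d(a)<2^{j+1}$.

Keep each $x_i$ independently with probability $2^{1-j}$. Let $L$ be the number kept, and let $Y$ count the points of $A$ that are $\zeta_1$-active at two or more kept points. A binomial variable with mean at least $2$ is at least $2$ with probability at least $1/2$. Hence $\mathbb EY\ge(l^2/80)\,\mathbb EL$. For large $l$, some outcome has $Y>10lL$, contradicting $(G_{\zeta_1})$.

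*Step 2: a family of small sets.* By Step 1, there are fewer than $\nu$ heavy points $x_i$ such that every heavy point is within $\sqrt{\zeta_1}$ of one of them. For each pair with $\|x_i-x_j\|\ge\sqrt{\zeta_2}$, let $X_{ij}$ be the set of points that are $\zeta_2$-active at both. By $(G_{\zeta_2})$, it has fewer than $20l$ points.

Let $V^*$ be a maximal $(\zeta_1/12)$-separated set of light vertices in $V(A,w)$. For $v\in V^*$, let $X_v$ be the set of points that are $\zeta_1$-active at $v$. In all we have at most $|V^*|+\nu^2$ sets, each with fewer than $l^3$ points.

We claim that for every $u\in B^{l-1}(1/2)$, the segment $I=\{u\}\times[-\frac12,\frac12]$ meets the convex hull of one of these sets. The segment lies in $\operatorname{conv}A$. Let $v_0,\dots,v_J$ be vertices whose Delaunay cells cover $I$ in order, with consecutive cells sharing a point of $I$. By Lemma 1(iii), these vertices lie in $B(1)$ and $\|v_0-v_J\|\ge1-10r$.

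If one of them is light, its active set lies in some $X_v$, and the claim holds. Otherwise replace each of them by a nearby $x_i$. We get a walk on fewer than $\nu$ points whose ends are at least $0.9$ apart. Erasing its loops shows that some step $x_ix_j$ has length at least $0.9/\nu\ge\sqrt{\zeta_2}$. The points active at both corresponding vertices belong to $X_{ij}$, because $12\sqrt{\zeta_1}\le\zeta_2$. Their convex hull meets $I$, which proves the claim.

*Step 3: volume.* The projections of these convex hulls cover $B^{l-1}(1/2)$. Maurey's lemma with $j=\lceil l/\ln l\rceil$ gives
$$2^{-(l-1)}\le(|V^*|+\nu^2)\,l^3e^{3l}\,(3/\sqrt j)^{l-1}.$$
Thus $|V^*|\ge m(l)$ for a suitable $C_1$. ∎

## 6 Projections

Call $T\subset\mathbb R$ *$(g,\alpha)$-dense* if it is $g$-dense in $[-\alpha,\alpha]$. A *random direction* in $\mathbb R^l$ is a centered Gaussian vector with covariance $I/l$. We write $\langle c,V\rangle=\{\langle c,v\rangle:v\in V\}$.

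The first lemma gives a coarse density, and the second refines it.

**LEMMA 4.** *Let $V\subset B^l(1)$ be finite and $\frac1{10}$-dense in $B^l(1)$, and let $c$ be a random direction. With probability $1-O(l^{-1/4})$, the set $\langle c,V\rangle$ is $(3l^{-1/4},1/2)$-dense.*

*Proof.* List $V$ as $v_1,\dots,v_m$, and let $Z_j=\max_{i\le j}\langle c,v_i\rangle$. Then $\mathbb EZ_1=0$ and $\mathbb EZ_m\ge0.9\,\mathbb E\|c\|\ge1/2$. Moreover,
$$0\le\mathbb E(Z_{j+1}-Z_j)\le\mathbb E|\langle c,v_{j+1}-v_j\rangle|\le2/\sqrt l .$$
So every $t\in[0,1/2]$ is within $1/\sqrt l$ of some $\mathbb EZ_j$.

Each $Z_j$ is a $1$-Lipschitz function of $c$, so its variance is at most $1/l$ by the Gaussian Poincaré inequality. Hence $t$ is within $2l^{-1/4}$ of $\langle c,V\rangle$, except with probability $l^{-1/2}$. Apply this to an $l^{-1/4}$-dense set of $O(l^{1/4})$ values of $t$, and then to $-c$. ∎

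Put $\kappa=1/100$.

**LEMMA 5.** *Let $T$ be $(g,\alpha)$-dense, where $g\le1/100$ and $1/4\le\alpha\le1/2$. Let $V\subset B^l(1)$ be a $\zeta$-separated set of $m\ge1/g$ points, and let $U\subset B^q(1)$ be $\frac1{10}$-dense in $B^q(1)$. Let $c,c'$ be independent random directions in $\mathbb R^l$ and $\mathbb R^q$. Put $\beta=g+lg^2/\zeta^2$. Then*
$$T+\kappa\langle c,V\rangle+\kappa\langle c',U\rangle$$
*is $(1/m,\alpha-4\kappa)$-dense, except with probability at most*
$$C\big(1/l+1/q+\sqrt\beta\big)+4m\big(C\sqrt{q\beta}\big)^q. \tag{2}$$

*Proof.* Let $\eta=1/(2m)$. Let $H$ be the set of points of $[-\alpha+2\kappa,\alpha-2\kappa]$ at distance more than $\eta$ from $T+\kappa\langle c,V\rangle$. We first show that $H$ is small.

Cut $[-\alpha,\alpha]$ into intervals $I$ with lengths between $4g$ and $8g$. Each contains an interval $I'$ of length $2\eta$ centered at a point of $T$. Define
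$$\varphi=\sum_I\Big(\frac{|I|}{2\eta}\mathbf 1_{I'}-\mathbf 1_I\Big),\qquad \Psi(t)=\frac1m\sum_{v\in V}\varphi\big(t-\kappa\langle c,v\rangle\big).$$
We have $\|\varphi\|_2^2\le8gm$. Since $\varphi$ has integral zero on each $I$, it has a primitive $\Phi$ supported in $[-\alpha,\alpha]$ with $|\Phi|\le8g$. By Plancherel's theorem,
$$\mathbb E\|\Psi\|_2^2=\frac1{2\pi m^2}\int|\hat\varphi(\xi)|^2\sum_{v,v'}e^{-\kappa^2\xi^2\|v-v'\|^2/(2l)}\,d\xi\le\frac{\|\varphi\|_2^2}m+\frac{l\,\|\Phi\|_2^2}{\kappa^2\zeta^2}\le C\beta .$$
For the terms with $v\ne v'$ we used $|\hat\varphi|=|\xi\hat\Phi|$ and $\xi^2e^{-\sigma^2\xi^2/2}\le\sigma^{-2}$.

If $\|c\|\le2$, then $\Psi=-1$ on $H$. By the inequalities of Markov and Chebyshev, $H$ has measure at most $\sqrt\beta$, except with probability $C(1/l+\sqrt\beta)$. Fix a $c$ for which this bound holds.

By the density of $U$, we can choose $u_1,\dots,u_q\in U$, each at distance at least $0.9$ from the linear span of the earlier ones. Given the earlier inner products, $\kappa\langle c',u_i\rangle$ has density at most $C\sqrt q$. So, for fixed $t$, all the numbers $t-\kappa\langle c',u_i\rangle$ lie in $H$ with probability at most $(C\sqrt{q\beta})^q$.

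Exclude this event for an $\eta$-dense set of at most $4m$ points $t$ in $[-\alpha+4\kappa,\alpha-4\kappa]$. Exclude also $\|c'\|>2$, which has probability at most $C/q$. Each of these points $t$ is then within $\eta$ of the sum set. ∎

## 7 A Fixed List of Directions

Let $n$ be large, and put $\eta_n=1/m(n)=n^{-n/2+o(n)}$.

**LEMMA 6.** *There are blocks $A_1,\dots,A_9$, each of dimension at most $n$ and of total dimension $D=n+o(n)$, and a random vector $c\in\mathbb R^D$, with the following property. For any fixed weights, let $V=\prod_iV(A_i,w)$. With probability at least $1/2$, we have $1/2\le\|c\|\le3$ and $\langle c,V\rangle$ is $(\eta_n,1/4)$-dense.*

*Proof.* Set
$$n_0=\lfloor n^{1/10}\rfloor,\qquad n_1=\lfloor n/(\ln n)^{1/2}\rfloor,\qquad n_2=\lfloor n/(\ln n)^{2/3}\rfloor .$$
All blocks are chosen by Lemma 3. The first has dimension $n_1$. By Lemma 4, its vertices project to an $(n^{-1/5},1/2)$-dense set with probability $1-o(1)$.

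Now apply Lemma 5 four times, each time with two new blocks, of dimensions $l$ and $q$. The set $U$ comes from Lemma 1(ii). The separated set comes from Lemma 1(ii) in the first two rounds and from Lemma 3 in the last two.

| round | $g$ | $l$ | $q$ | $\zeta$ | $m$ |
|---|---|---|---|---|---|
| 1 | $n^{-1/5}$ | $n_0$ | $n_0$ | $1/10$ | $5^{n_0}$ |
| 2 | $5^{-n_0}$ | $n_1$ | $n_1$ | $1/10$ | $5^{n_1}$ |
| 3 | $5^{-n_1}$ | $n_2$ | $n_1$ | $e^{-201n_2}$ | $m(n_2)$ |
| 4 | $1/m(n_2)$ | $n$ | $n_1$ | $e^{-201n}$ | $m(n)$ |

In round 1, $\beta=O(n^{-1/5})$ and $\sqrt{q\beta}=O(n^{-1/20})$, so (2) tends to zero.

For the other rounds, note that $n_2=o(n_1)$ and $\ln m(n_2)=(\frac12+o(1))\,n(\ln n)^{1/3}$. Thus $1/g\le m\le n^n$ and $\beta\le2^{-n_0}$. Since $n\ln n=o(n_0n_1)$, (2) again tends to zero.

The final interval has half-length $1/2-16\kappa>1/4$. The vector $c$ consists of the nine random directions, the last eight multiplied by $\kappa$. Its squared norm tends to $1+8\kappa^2$ in probability. ∎

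The directions have to be fixed before the weights are chosen. This is possible because we can afford many more directions than there are weights.

**LEMMA 7.** *There are $Q=\lceil e^{7n}\rceil$ vectors $c_j\in\mathbb R^D$, with $1/2\le\|c_j\|\le3$, such that for all weights on the nine blocks, some $j$ has the following property. For every $t\in[-1/4,1/4]$ there is $v=(v_1,\dots,v_9)$, with $v_i\in B(2)$ a Voronoi vertex of $A_i$, such that $|\langle c_j,v\rangle-t|\le2\eta_n$.*

*Proof.* The weights form a vector $w\in\mathbb R^K$ with $K\le9e^{6n}$. For each affine basis $\tau$ contained in a block, the point $x_\tau(w)$ where the scores of $\tau$ agree is an affine function of $w$. Consider the following affine functions of $w$:

- the difference at $x_\tau(w)$ between the score of $\tau$ and that of another point of the block;
- a coordinate of $x_\tau(w)$, minus a multiple of $\eta_n/(3\sqrt D)$ lying in $[-2,2]$.

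There are $e^{O(n^2)}$ such functions. Any $J$ affine functions on $\mathbb R^K$ have at most $(2J+1)^K$ sign patterns. So the weight vectors fall into $\exp(O(n^2e^{6n}))$ classes. If $w$ and $w'$ are in the same class, then every point of $\prod_iV(A_i,w')$ is within $\eta_n/3$ of a tuple of Voronoi vertices for $w$.

Choose one representative of each class, and draw $Q$ independent copies of $c$. The conclusion of Lemma 6 fails for a given representative and all copies with probability at most $2^{-Q}$. So, with positive probability, every representative has a successful copy. Replace any copy that violates the norm bounds by a unit vector. ∎

## 8 Forced Flips

Fix $\gamma$ and let $k$ be large. Put $n=\lfloor(1-\gamma)k\rfloor$ and $l'=k-10-D$. Then $l'\ge\gamma n/2$ and
$$\eta_n=k^{-(1-\gamma+o(1))k/2}. \tag{3}$$
Let $R=100e^{14/\gamma}$ and $\Lambda=R^3$.

Let $Z$ be a maximal $10$-separated subset of $B^{l'}(R)$. At least $(R/20-1)^{l'}\ge Q$ of its points lie in $B(R/2)$. Give each $z\in Z$ a vector $c(z)$ from the list of Lemma 7, so that every vector of the list is given to some point of $B(R/2)$.

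Let $e_0,\dots,e_9$ be unit vectors forming a regular simplex centered at the origin of $\mathbb R^9$. In $\mathbb R^{k-1}=\mathbb R^D\times\mathbb R^{l'}\times\mathbb R^9$, define ten *layers*:
$$P_0=\{p_z^\pm=(\pm c(z)/2,\;z,\;\Lambda e_0):z\in Z\},\qquad P_i=\{(a,\;0,\;\Lambda e_i):a\in A_i\}\quad(1\le i\le9).$$
Here $A_i$ is placed in its own factor of $\mathbb R^D$. Let $P$ be the union of the layers, and let $P^+=\{p_z^+:z\in Z\}$. The set $P$ is $r$-separated, and its points have norms in $[\Lambda,\Lambda+2R]$.

We say *at level $\theta$* to mean that $\theta$ has been added to the weight of every point of $P^+$.

**LEMMA 8.** *For all weights in $[-r^2,r^2]$ on $P$, there are an affine basis $\tau\subset P$ of $\mathbb R^{k-1}$, a point $p^*\in P\setminus\tau$, a number $\theta_1\in[0,10\eta_n]$, and points $u_0,u_1\in B(2R)$ such that:*

(i) *$\tau$ is active at $u_0$ at level $0$;*

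(ii) *$\tau\cup\{p^*\}$ is active at $u_1$ at level $\theta_1$;*

(iii) *the indicator of $P^+$ does not agree with any affine function on $\tau\cup\{p^*\}$.*

*Proof.* Take the index $j$ given by Lemma 7, and $z\in Z\cap B(R/2)$ with $c(z)=c_j$. At a point $(x,z',y)$ and at level $\theta$, the score of $p_z^+$ minus that of $p_z^-$ is
$$2\langle c_j,x\rangle+w_{p_z^+}-w_{p_z^-}+\theta .$$
By Lemma 7, we can choose a tuple $v$ of Voronoi vertices so that, for $x=v$, this difference is $\theta-\Delta$ with $\eta_n\le\Delta\le9\eta_n$. Choose an affine basis $\tau_i$ among the points of $A_i$ active at $v_i$, and regard it as a subset of $P_i$.

From now on let $x=v$, so $\|x\|\le6$, and let $0\le\theta\le1$. For $z''\in Z$, the scores of $p_{z''}^\pm$ are within $22$ of
$$\|z'\|^2-\|z'-z''\|^2+2\Lambda\langle e_0,y\rangle-\Lambda^2 .$$
This has two consequences. First, at $z'=z$ both points $p_z^\pm$ beat all other points of $P_0$. Second, the set of $z'$ at which $p_z^-$ is best in $P_0$ lies in $B(z,12)$. Indeed, its intersection with $B(R)$ does, since $Z$ is $10$-dense there, and the set is convex.

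For such $z'$, the best score in layer $i$ has the form $G_i+2\Lambda\langle e_i,y\rangle-\Lambda^2$ with $|G_i|\le2R^2$. Exactly one $y$ makes these ten scores equal. It satisfies $\|y\|\le6R^2/\Lambda\le1$, because $\sum_i e_i=0$ and $\sum_i\langle e_i,y\rangle^2=\frac{10}9\|y\|^2$. So the resulting point $(v,z',y)$ lies in $B(2R)$.

At level $0$, the set of $z'$ at which $p_z^-$ is best in $P_0$ contains $z$, so it is a nonempty polytope. At one of its vertices, choose a set $\tau_0\ni p_z^-$ of $l'+1$ best points of $P_0$ whose $Z$-components are affinely independent. Let $\tau=\tau_0\cup\dots\cup\tau_9$. It has $D+l'+10=k$ points.

At any level, equality of the scores of $\tau$ determines in turn $x=v$, then $z'$, then $y$. Hence $\tau$ is an affine basis, and its scores agree at a unique point $u(\theta)$, which is affine in $\theta$. By construction, $\tau$ is active at $u_0=u(0)$.

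The levels $\theta\ge0$ at which $\tau$ is active at $u(\theta)$ form an interval $[0,\theta_1]$. We have $\theta_1\le\Delta$, since $p_z^+$ beats $p_z^-$ for $\theta>\Delta$. Put $u_1=u(\theta_1)$. The bounds above give $u_0,u_1\in B(2R)$.

Some point $p^*$ ties with $\tau$ at level $\theta_1$ and beats it at $u(\theta)$ for larger $\theta$. If the indicator of $P^+$ were affine on $\tau\cup\{p^*\}$, moving the point would compensate exactly for raising the level, and the tie would persist. This proves (iii). ∎

## 9 The Manifold

Write points of $\mathbb R^{k+1}$ as $(u,s,t)$ with $u\in\mathbb R^{k-1}$. Let $C_0$ be a large absolute constant, and put
$$b=\frac{\varepsilon}{C_0\Lambda},\qquad\Gamma=\frac1b .$$
Let $a=0$ for part (i) of Theorem 1.1, and $a=b/k$ for part (ii). For large $k$, (3) gives $2b^2\ge10\eta_n$ in part (i) and $2a\ge10\eta_n$ in part (ii).

Let $h:\mathbb R^k\to[0,b]$ be a sum of smooth radial bumps with disjoint supports. For each $p\in P^+$, one bump equals $b$ within distance $r/8$ of $(p,0)$ and vanishes beyond distance $r/4$. In part (i) only, there is also a central bump, which equals $b$ on $B(3R)$ and vanishes outside $B(4R)$. The first two derivatives of $h$ have operator norm at most $Cb$.

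Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. For $X\in\mathbb R^k$, let
$$\psi(X)=\chi(\|X\|/\Gamma)\sqrt{\Gamma^2-\|X\|^2}+h(X),$$
where the first term is zero for $\|X\|\ge\Gamma/2$. Define
$$\mathcal M=\{(X,t):\|X\|^2+(t-\psi(X))^2=\Gamma^2\}.$$
This is the image of a round sphere under a shear. We take $C_0\ge400$, so inside $B(100\Lambda)$ it is the graph of $h$.

The sample $S$ has three kinds of points.

- The *main points* are $(p,a,b)$ for $p\in P^+$, and $(p,0,0)$ for the other $p\in P$. We identify them with $P$.
- Each $p\in P_i$ has a *twin* $(p',0,0)$, where $p'=p+(0,0,re_i)$.
- The *background* is a maximal $1$-separated subset of the points of $\mathcal M$ of norm at least $10\Lambda$.

All these points lie on $\mathcal M$. The tangent hyperplane at each main point is horizontal.

**LEMMA 9.** *$S$ is an $(\varepsilon,\varepsilon/\rho)$-sample of $\mathcal M$ for $\rho=5C_0\Lambda/r$.*

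*Proof.* We have $0\le\psi\le2\Gamma$, $\|\nabla\psi\|\le C$ and $\|\nabla^2\psi\|\le C/\Gamma$. So the function defining $\mathcal M$ has gradient of norm at least $\Gamma/C$ on $\mathcal M$, and Hessian of norm at most $C$ on $\operatorname{conv}\mathcal M$. Taylor's formula gives $\operatorname{dist}(q,\mathcal T_p)\le C\|q-p\|^2/\Gamma$ for $p,q\in\mathcal M$. By Federer's theorem, $f\ge\Gamma/C$.

The center of a largest ball enclosed by $\mathcal M$ is on the medial axis, so $f\le\operatorname{diam}\mathcal M\le5\Gamma$. Finally, $S$ is $r$-separated and $12\Lambda$-dense in $\mathcal M$. The lemma follows once $C_0\ge12C$. ∎

Fix any assignment with weight property $[1/2]$. Because of the twins, all main points and twins have weights in $[0,r^2]$. Put $w'_p=w_p-a^2-b^2$ for $p\in P^+$, and $w'_p=w_p$ for the other main points. Then $|w'_p|\le r^2$.

**LEMMA 10.** *Let $\|u\|\le2R$, $|s|\le4R$ and $0\le t\le b$. The samples active at $(u,s,t)$ are exactly the points of $P$ that are active at $u$ for the weights $w'$ at level $\theta=2as+2bt$.*

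*Proof.* The scores of the main points at $(u,s,t)$ are precisely the scores described, and $|\theta|\le1$. The score of a twin minus that of its main point is at most $4rR-2r\Lambda+2$, which is negative.

The point $(u,s,t)$ lies in $B(\Lambda)$, so main points have weighted distance at most $9\Lambda^2$ from it. A background point $q$ has $N(q)\le\|q\|+2\Lambda$. Its weighted distance is therefore at least
$$(\|q\|-\Lambda)^2-(\|q\|+2\Lambda)^2/4\ge45\Lambda^2 .$$
So neither twins nor background points are active. ∎

*Proof of Theorem 1.1.* Apply Lemma 8 to the weights $w'$.

(i) Follow the curve $(u_1,s,h(u_1,s))$ on $\mathcal M$ for $0\le s\le4R$. The level $2bh$ moves continuously from $2b^2\ge\theta_1$ to $0$. Hence $\tau\cup\{p^*\}\in\operatorname{Del}_{\mathcal M}\widehat S$.

The segment $\{(u_0,s,0):4R\le s\le50\Lambda\}$ lies on $\mathcal M$, and $\tau$ is active at its start. It is not active at the other end, where some sample is within $12\Lambda$. Along the segment, the score of any sample has slope twice its $s$-coordinate, and the scores of $\tau$ are constant. So at the last point where $\tau$ is active, a sample $q_+$ with positive $s$-coordinate is active too. The opposite segment gives a sample $q_-$ with negative $s$-coordinate.

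Since $p^*$ has $s$-coordinate zero, $\tau$ has the three distinct cofaces $\tau\cup\{p^*\}$, $\tau\cup\{q_+\}$ and $\tau\cup\{q_-\}$. This cannot happen in a triangulated $k$-manifold.

(ii) The point $(u_1,\theta_1/(2a),0)$ lies on $\mathcal M$, and Lemma 10 applies to it. So $\tau\cup\{p^*\}\in\operatorname{Del}_{\mathcal M}\widehat S$. By Lemma 8(iii), its vertices are affinely independent and span the hyperplane $\mathbb R^{k-1}\times\mathbb R\,(a,b)$. This hyperplane makes an angle $\arctan(b/a)=\arctan k$ with the horizontal. ∎

**Remark.** In the tangential complex [6], the star of $p$ consists of the sets containing $p$ that are active somewhere on $\mathcal T_p$. In the example for part (i), consider $\sigma=\tau_1\cup\dots\cup\tau_9\cup\{p_z^+\}$, in the notation of Lemma 8.

The tangent hyperplane at $p_z^+$ is $t=b$. There the level is $2b^2>\Delta$, so $\sigma$ is active at the point with $x=v$, $z'=z$, $s=0$ and the appropriate $y$. The tangent hyperplane at every other vertex of $\sigma$ is $t=0$. There a tie among $\sigma$ forces $x=v$, where $p_z^-$ beats $p_z^+$. So the stars are inconsistent for every assignment with weight property $[1/2]$.

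## 10 Random Weights

We turn to Theorem 1.2. From here on, constants may depend on $\rho$ and $\omega$, but not on $k$ or $d$. We put $\delta=\varepsilon/\rho$ and take $c$ sufficiently small.

The plan is to keep every $k+2$ samples away from a tie. This is a form of the protection introduced in [2]. The local lemma was used to obtain protection in [4]. Our weights have exponential tails, an idea related to the random shifts of [16] and the perturbations of [14].

All weights will lie in $[0,W_p]$, where $W_p=(\omega\delta f(p))^2$. This implies weight property $[\omega]$. *In units at $x$* means after scaling so that $\varepsilon f(x)=1$. Since $f$ is $1$-Lipschitz, the units at points a bounded distance apart agree up to a factor $1+O(\varepsilon)$.

**LEMMA 11.** *The following hold in units at $x\in\mathcal M$.*

(i) *$B(x,50)$ contains at most $C^k$ samples.*

(ii) *If $y\in B(x,40)$ is within $1/10$ of $\mathcal M$, every sample that is $1$-active at $y$ is within $2$ of $y$.*

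(iii) *Suppose that $y'\in\mathcal M\cap B(x,30)$ and $y$ is its projection on $\mathcal T_x$, or that $y\in\mathcal T_x\cap B(x,30)$ and $y'$ is its nearest point on $\mathcal M$. Then $\|y-y'\|\le C\varepsilon$. For $t\le1/2$, a sample that is $t$-active at one of these points is $(t+C\varepsilon^2)$-active at the other.*

*Proof.* (i) These samples are $1/(2\rho)$-separated and lie within $C\varepsilon$ of $\mathcal T_x$. Project them and compare volumes.

(ii) Some sample is within $1.2$ of $y$. A sample at distance $L$ from $y$ has weight at most $(1+\varepsilon(40+L))^2/4$. So it is not $1$-active if $L\ge2$.

(iii) The distance bound follows from the results of Giesen and Wagner. By (ii), only samples $p,q$ within $3$ of $y$ matter. Between $y$ and $y'$, the difference of their scores changes by $2\langle y-y',p-q\rangle$. The vector $y-y'$ is normal to $\mathcal T_x$ or to $\mathcal T_{y'}$, and both samples are within $C\varepsilon$ of that flat. So the change is at most $C\varepsilon^2$. ∎

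Let $\eta=c_1^kk^{-k/2}$, with $c_1$ a small constant chosen in the next proof. We choose $c$ afterwards, so that $\varepsilon^2/\eta$ is smaller than any constant we need.

**LEMMA 12.** *There are weights $w_p\in[0,W_p]$ such that, for every $x\in\mathcal M$, at most $k+1$ samples are $\eta$-active at $x$, in units at $x$.*

*Proof.* Let $G_p$ be independent variables with the Gumbel law $\Pr[G_p\le t]=\exp(-e^{-t})$. For a large constant $K$, put
$$\lambda_p=Kk/W_p,\qquad w_p=W_p/2+G_p/\lambda_p .$$
Then $w_p\notin[0,W_p]$ with probability at most $2e^{-Kk/2}$.

Work in units at a sample $p$, and let $S_p=S\cap B(p,5)$. Let $E_p$ be the event that, at some point of $\mathcal T_p\cap B(p,2)$, there are $k+2$ samples of $S_p$ whose scores are within $3\eta$ of the best score in $S_p$. We will show that
$$\Pr[E_p]\le C^kk^{k/2}\eta. \tag{4}$$

First fix a point $y$. The score of $q\in S_p$ at $y$ is distributed as the largest point of a Poisson process on the line, whose expected number of points above $s$ is a constant times $e^{-\lambda_qs}$. Superpose these independent processes, and let $U(s)$ be the expected number of points above $s$. With $\lambda=\max_{q\in S_p}\lambda_q\le Ck$, we have
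$$U(s)-U(s+t)\le\lambda tU(s),\qquad U(s+t)\ge e^{-\lambda t}U(s)\qquad(t\ge0).$$

Let $0<t\le t'$. Suppose that $k+2$ scores lie in an interval of length $t$ and are all within $t'$ of the best score. Then the process has a point $s$ with $k+1$ further points in $(s,s+t]$ and none above $s+t'$. The Mecke formula for the expected number of such configurations bounds the probability by
$$\int_0^\infty\frac{(\lambda tU)^{k+1}}{(k+1)!}\exp(-e^{-\lambda t'}U)\,dU=(\lambda t)^{k+1}e^{(k+2)\lambda t'}. \tag{5}$$

Now suppose that $E_p$ occurs at $y_0$, with samples $q_0,\dots,q_{k+1}$. Consider the points $y\in\mathcal T_p$ such that every coordinate of $y-y_0$, in a fixed orthonormal basis, has absolute value at most $\eta$, and
$$|\langle y-y_0,q_i-q_0\rangle|\le10\eta\qquad(1\le i\le k+1).$$
This set is an intersection of $2k+1$ slabs of half-width at least $\eta$. Apply Šidák's inequality to a Gaussian centered at $y_0$ with covariance $\eta^2I$, whose density is at most $\eta^{-k}$. It shows that the set has volume at least $(2/3)^{2k+1}\eta^k$.

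The set lies in $B(p,3)$. At each of its points, the event bounded in (5) occurs with $t=50\eta$ and $t'=50\eta\sqrt k$. For small $c_1$ we have $(k+2)\lambda t'\le1$. Integrating (5) over $\mathcal T_p\cap B(p,3)$, which has volume at most $(C/\sqrt k)^k$, gives
$$\Pr[E_p]\le\frac{(C/\sqrt k)^k\cdot e\,(50\lambda\eta)^{k+1}}{(2/3)^{2k+1}\eta^k}\le C^kk^{k/2}\eta .$$
This is (4).

Call $p$ bad if $E_p$ occurs or $w_p\notin[0,W_p]$. This event depends only on the weights in $S_p$. By Lemma 11(i), it shares variables with at most $C_2^k$ other such events, where $C_2$ does not depend on $K$. Choose $K$ large and then $c_1$ small, so that its probability is at most $C_2^{-k}/4$. By the Lovász local lemma, there are weights for which no sample is bad.

Finally, suppose that $k+2$ samples are $\eta$-active at $x\in\mathcal M$, and let $p$ be the sample nearest to $x$. By Lemma 11, they lie in $S_p$ and are $3\eta$-active, in units at $p$, at the projection of $x$ on $\mathcal T_p$. So $E_p$ occurs, a contradiction. ∎

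## 11 Homeomorphism and Normal Approximation

Fix the weights of Lemma 12, and let $\mathcal K=\operatorname{Del}_{\mathcal M}\widehat S$. By Lemmas 11(iii) and 12, for every $x\in\mathcal M$ and in units at $x$,
$$\text{at most }k+1\text{ samples are }\eta/2\text{-active at any point of }\mathcal T_x\cap B(x,20). \tag{6}$$

**LEMMA 13.** *In units at $x$, let $\sigma\ne\emptyset$ be $\eta/4$-active at $y\in\mathcal T_x\cap B(x,10)$. Then $\sigma$ lies in a set of $k+1$ samples that is active at a point of $\mathcal T_x\cap B(y,4)$ and has affinely independent projections on $\mathcal T_x$.*

*Proof.* For $t\in[0,1]$, raise the weight of each $q\in\sigma$ by $t$ times the amount by which its score at $y$ falls short of the best. Let $\mathcal F_t$ be the convex polyhedron of points of $\mathcal T_x$ where $\sigma$ is then active. Thus $y\in\mathcal F_1$.

A sample active for the raised weights is $\eta/4$-active for the original ones. By Lemma 11(ii), $\mathcal F_t\cap B(x,20)\subset B(y,4)$. So if $\mathcal F_t$ meets $B(x,20)$, it is a polytope inside $B(y,4)$. At a vertex of this polytope, the projections of the active samples affinely span $\mathcal T_x$. By (6) there are exactly $k+1$ of them, so they are affinely independent. Such a vertex persists under small changes of $t$.

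The set of $t$ for which $\mathcal F_t$ meets $B(y,4)$ is therefore open. It is also closed and contains $1$, so it contains $0$. Take a vertex of $\mathcal F_0$. ∎

**LEMMA 14.** *The natural map $\iota:|\mathcal K|\to\mathbb R^d$ is an embedding, and its composition with the nearest-point map $\Pi$ is a homeomorphism onto $\mathcal M$.*

*Proof.* Let a simplex be active at $x'\in\mathcal M$. In units at $x'$, it lies within $2$ of $x'$ and within $C\varepsilon$ of $\mathcal T_{x'}$. So it lies within $C\varepsilon$ of $\mathcal M$, and $\Pi\iota$ is continuous.

*Injectivity.* Suppose that two points of $|\mathcal K|$ map to $x$. Let $\alpha^1,\alpha^2$ be their barycentric coordinates, with supports $\sigma_1,\sigma_2$. In units at $x$, each $\sigma_i$ is active at a point of $\mathcal M\cap B(x,3)$. By Lemmas 11(iii) and 13, it is also active at some $y_i\in\mathcal T_x\cap B(x,7)$.

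Both points $\sum_p\alpha^i_pp$ project to $x$ on $\mathcal T_x$. Hence $\sum_p(\alpha^1_p-\alpha^2_p)\ell_p$ is constant on $\mathcal T_x$. It is nonnegative at $y_1$ and nonpositive at $y_2$, so it vanishes. Therefore $\sigma_2$ is active at $y_1$ too. By Lemma 13, the projections of $\sigma_1\cup\sigma_2$ are affinely independent, so $\alpha^1=\alpha^2$.

*Surjectivity.* Enlarge the restricted Voronoi cells slightly to open subsets of $\mathcal M$ with the same nerve. A subordinate partition of unity gives a map $\phi:\mathcal M\to|\mathcal K|$ with $\|\iota\phi(x)-x\|\le3\varepsilon f(x)$. The segment from $x$ to $\iota\phi(x)$ avoids the medial axis, so $\Pi\iota\phi$ is homotopic to the identity. It has degree one modulo $2$ on each component of $\mathcal M$, so it is onto.

Since $|\mathcal K|$ is compact, the continuous bijection $\Pi\iota$ is a homeomorphism. ∎

**LEMMA 15.** *If $p$ is a vertex of a $k$-simplex $\tau\in\mathcal K$, then $\sin\angle(\operatorname{aff}\tau,\mathcal T_p)\le Ck\varepsilon/\eta$.*

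*Proof.* Use units at $p$. By Lemmas 11 and 13, $\tau$ has affinely independent projections and is active at a point $y\in\mathcal T_p\cap B(p,7)$. By (6), no other sample is active there.

Let $q\in\tau$. The points of $\mathcal T_p$ where $\tau\setminus\{q\}$ is active form a segment $yy'$, whose length is positive and at most $4$. At $y'$ a sample outside $\tau$ is active, so by (6), $q$ is not $\eta/2$-active there. For $q'\in\tau\setminus\{q\}$ we get
$$2|\langle y'-y,q-q'\rangle|>\eta/2 .$$
The vector $y'-y$ is orthogonal to $\operatorname{aff}(\tau\setminus\{q\})$. So the altitude of $q$ in $\tau$ is at least $\eta/16$.

A unit vector parallel to $\tau$ can therefore be written as $\sum_{q\ne p}\alpha_q(q-p)$ with $|\alpha_q|\le16/\eta$. Each $q$ is within $C\varepsilon$ of $\mathcal T_p$, and the bound follows. ∎

Lemmas 12, 14 and 15 prove Theorem 1.2.

## 12 Open Questions

**Small ratios.** For one fixed large $\rho$, our bounds place the exponent for the topology between $1/4-O(1/\log\rho)$ and $1/4$. The gap comes from the $l'$ dimensions that hold the list of directions. We do not know whether it can be closed, or what happens when $\rho$ is close to $1$. The dimension $k_0$ in Theorem 1.1 is very large, and the theorem says nothing about small dimensions.

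**Other freedoms.** Lemma 7 works because there are fewer weights than directions. An algorithm that moves the points can change the directions themselves, so a lower bound against it would need another idea. We also do not know the density at which some weights always give the correct homotopy type. Finally, Theorem 1.2 only asserts that good weights exist, and we have not analyzed the time needed to find them from the sample alone.
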